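\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[a4paper,margin=2.54cm]{geometry}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\phi}{\varphi}
\renewcommand{\hat}{\widehat}

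\title{The effective dimension of a dependence structure\\ in Lévy density estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When the coordinates of a Lévy process jump in blocks, the Lévy measure is carried by a union of subspaces. For an arbitrary finite family of subspaces, we determine the minimax rate for estimating a sufficiently smooth jump density on a maximal one from low-frequency observations. The effective dimension in the rate is an explicit min--max expression in the jump activities and the dimensions of sums of the subspaces. Independent blocks cost nothing. The ill-posedness caused by an overlapping block can be halved by observing coordinates in which the block of interest never jumps. A single spectral estimator attains the rate without knowing the smoothness, the activities or, for coordinate blocks, the dependence structure. The main tool is a variance bound for singular Lévy measures.
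\end{abstract}

\noindent\textbf{Keywords:} Lévy processes, singular Lévy measures, dependence structures, spectral methods, minimax rates, adaptation

\smallskip
\noindent\textbf{MSC 2020:} 62G07, 62C20, 62M15, 60G51

\section{Introduction}

Multivariate jump models are often assembled from independent pieces, each of which moves only some of the coordinates or only along a given direction, see for instance \citet{BB16}. The Lévy measure then has one density for each piece, but none on the whole state space. We ask how accurately one of these densities can be recovered from discrete observations of the sum, and how the answer depends on the position of the other pieces.

We work at low frequency: the distance $\delta$ between observations is fixed and the time horizon $T$ grows. The process then acts as its own deconvolution noise, see \citet{NR09}. In dimension one, if the characteristic function at time one decays like $|u|^{-\alpha}$, spectral estimators of an $s$-smooth Lévy density converge with the exponent $s/(2s+2\delta\alpha+1)$, see \citet{Ka14} and \citet{Tr15}.

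Our starting point is the work of \citet{St23}, who obtains the exponent $s/(2s+2\delta\alpha+d)$ for a Lévy density on $\R^d$. He also applies his estimator to processes with unknown independent blocks and bounds its error against test functions. There, $d$ is replaced by $3d/2$ for two equal blocks and by $2d-1$ for independent components, and he interprets these numbers as model dimensions. They are upper bounds for one estimator, which raises the question of what effective dimension a dependence structure has in the minimax sense.

Little else is known in this direction. \citet{Be11} proves optimal rates for time-changed Lévy processes with independent components. Lévy copulas are estimated by \citet{BV13} at high and by \citet{Pa14} at low frequency. Outside the Lévy setting, \citet{BR10} give upper bounds for estimating the densities of scalar independent factors, and \citet{GPVW12} study the deconvolution of singular measures under known Gaussian noise. We are not aware of earlier minimax rates for overlapping blocks.

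We compute the effective dimension for the uniform loss on the subspace of interest, which we call the target. Two mechanisms compete. Another piece can be \emph{projected out}, which removes its noise but discards some directions. Or it can be \emph{monitored}: if it also moves in directions in which the target does not, these directions indicate the increments in which it happened to be small. Its contribution to the effective dimension can then drop from $2\delta\alpha$ to $\delta\alpha$. Our main result states that the best combination of these two mechanisms is minimax optimal. The effective dimension is piecewise linear in $\delta$ and in general neither convex nor concave. It can depend on blocks which share no coordinate with the target.

Section~\ref{sec:results} contains the estimator, the rates and the variance bound behind them. In Section~\ref{sec:examples} the effective dimension is evaluated for several models. All proofs are collected in Section~\ref{sec:proofs}.

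\section{Estimation method and main results}\label{sec:results}

Fix linear subspaces $W,V_0,\dots,V_m$ of $\R^d$ with $k_j:=\dim V_j\ge1$, and set $k:=k_0$. We write $\Pi_H$ for the orthogonal projection onto a subspace $H$ and $\Pi_j:=\Pi_{V_j}$. Integrals over a subspace refer to its Lebesgue measure, which for $\{0\}$ is the unit mass. The Fourier transform is $\F\sigma(u):=\int\e^{\ii\ip{u}{x}}\sigma(\mathrm{d}x)$. Consider
\[
L_t=\gamma t+Z_t+\sum_{j=0}^mL^{(j)}_t
\]
with independent summands. Here $\gamma\in\R^d$, $Z$ is a Lévy process in $W$, and $L^{(j)}$ has the characteristic exponent
\[
\psi_j(u)=\int_{V_j}\big(\e^{\ii\ip{u}{x}}-1\big)\nu_j(x)\dd x.
\]
The density $\nu_j$ is also regarded as a measure on $\R^d$. The process $Z$ may have a Gaussian part and jumps of any activity, and $W=\{0\}$ is allowed. We observe $Y_l:=L_{\delta l}-L_{\delta(l-1)}$, $l=1,\dots,n$, for a fixed $\delta>0$ and set $T:=n\delta$. The characteristic function of $Y_1$ is $\phi=\e^{\delta\psi}$ and its empirical version is $\hat\phi_n$.

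The aim is to estimate $\nu_0$. We assume
\begin{equation}\label{eq:maximal}
W\cap V_0=\{0\}\qquad\text{and}\qquad V_0\not\subseteq V_j,\quad j=1,\dots,m.
\end{equation}
Otherwise the subspaces are arbitrary. For $J\subseteq\{0,\dots,m\}$ put
\[
W_J:=W+\sum_{j\in J}V_j,\qquad E_J:=W_J^\perp,\qquad d_J:=\dim E_J,\qquad\text{and let}\quad\J:=\{J:W_J\cap V_0=\{0\}\}.
\]
Thus $J\in\J$ means that the pieces in $J$ can be projected out without collapsing the target. The error is measured by $\|f\|_U:=\sup_{x\in U}|f(x)|$ on a nonempty, bounded, relatively open set $U\subseteq V_0$ such that
\begin{equation}\label{eq:U}
\overline U\cap W_S=\emptyset\qquad\text{for all }S\subseteq\{0,\dots,m\}\text{ with }V_0\not\subseteq W_S.
\end{equation}
So $U$ stays away from finitely many proper subspaces of $V_0$. For $k=1$, only the origin is excluded.

To isolate $\nu_0$, we replace the Laplacian in \citet{St23} by $\Q:=q(-\ii\nabla)$. Here $q$ is a real homogeneous polynomial of degree $p\ge2$ which vanishes on $W,V_1,\dots,V_m$ and has no zero in $\overline U$, for example
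\[
q(x)=|x-\Pi_Wx|^2\prod_{j=1}^m|x-\Pi_jx|^2.
\]
If $q$ vanishes on a subspace $H$, then $\Q$ annihilates all smooth functions of $\Pi_Hu$. Hence
\begin{equation}\label{eq:ident}
\Q\psi(u)=\F[q\nu_0](u)=\F[q\nu_0](\Pi_0u),\qquad u\in\R^d.
\end{equation}
Eliminating independent summands from $\log\phi$ in this way goes back to the Darmois--Skitovich theorem, see \citet{KLR73}. Derivatives of $\log\phi$ are also the basis of \citet{BR10}.

By \eqref{eq:ident}, each value of $\F[q\nu_0]$ can be read off at a whole affine space of frequencies. We average over those which lie in $E_J$. Let $K$ be a kernel on $V_0$ whose Fourier transform is real, even, smooth, compactly supported and equal to one near zero. For $J\in\J$ choose $w_J\in C_c^\infty(E_J)$, supported in the unit ball, with
\begin{equation}\label{eq:w}
\int_{E_J}w_J(u)\e^{-\ii\ip{u}{x}}\dd u=K(x),\qquad x\in V_0.
\end{equation}
Since $\Pi_0$ maps $E_J$ onto $V_0$, one can take $\F K(\Pi_0u)$ times a suitably normalized bump function of $\Pi_{E_J\cap V_0^\perp}u$, both with small supports. For $\theta=(J,h)$ in
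\[
\Theta:=\J\times\{2^{-N}:N\in\N_0,\ 2^N\le n\}
\]
define
\begin{equation}\label{eq:estimator}
\hat\nu_\theta(x):=\frac{h^{d_J-k}}{\delta q(x)}\operatorname{Re}\int_{E_J}w_J(hu)\e^{-\ii\ip{u}{x}}(\Q\log\hat\phi_n)(u)\dd u,\qquad x\in U.
\end{equation}
The derivatives are taken in $\R^d$ and do not depend on the branch of the logarithm. We will only use parameters $\theta$ for which $\hat\phi_n$ has no zero on the support of $w_J(h\cdot)$.

To select $\theta$, introduce
\begin{gather*}
M_\theta:=\sup_{u\in E_J,\,|u|\le2/h}|\phi(u)|^{-1},\qquad I_\theta:=\int_{u\in E_J\cap V_0^\perp,\,|u|\le2/h}|\phi(u)|\dd u,\\
\Err_\theta:=\Big(h^{d_J-2k}M_\theta^2I_\theta\frac{\log n}{n}\Big)^{1/2}+h^{-k}M_\theta^2\frac{(\log n)^{p+1}}{n}.
\end{gather*}
Let $\hat M_\theta$ and $\hat\Err_\theta$ be the same quantities computed from $\hat\phi_n$. With $\eps_n:=n^{-1/2}\log n$, set $\hat\Theta:=\{\theta\in\Theta:\hat M_\theta\eps_n\le1/3\}$. Following the principle of \citet{GL11}, we let $\hat\theta$ minimize
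\begin{equation}\label{eq:crit}
\operatorname{crit}(\theta):=\max_{\theta'=(J',h')\in\hat\Theta,\ h'\le h}\big(\|\hat\nu_\theta-\hat\nu_{\theta'}\|_U-\lambda\hat\Err_\theta-\lambda\hat\Err_{\theta'}\big)_++\lambda\hat\Err_\theta
\end{equation}
over $\hat\Theta$, for a constant $\lambda>0$. The final estimator is $\hat\nu:=\hat\nu_{\hat\theta}$, and $\hat\nu:=0$ if $\hat\Theta$ is empty.

\subsection{Convergence rates}

Fix $0<\zeta<\operatorname{dist}(0,U)$ and let $U_\zeta$ be the $\zeta$-neighborhood of $U$ in $V_0$. For $s,R>0$, the class $\mathcal C^s(R)$ consists of all processes as above with
\begin{equation}\label{eq:class}
\E[\e^{|Z_\delta|/R}]\le R,\qquad\nu_j(x)\le R|x|^{-k_j}\e^{-|x|/R}\quad(j=0,\dots,m),\qquad\|\nu_0\|_{C^s(U_\zeta)}\le R,
\end{equation}
where $C^s$ is the usual Hölder space. For activities $\alpha\in[0,\infty)^{m+1}$, the subclass $\mathcal D^s(\alpha,R)$ is defined by
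\begin{equation}\label{eq:decay}
R^{-1}\le(1+|u|)^{\alpha_j}\,|\e^{\psi_j(u)}|\le R,\qquad u\in V_j,\quad j=0,\dots,m.
\end{equation}
Gamma processes and variance gamma processes of any dimension are covered. A compound Poisson piece has $\alpha_j=0$, and so does an absent piece. No smoothness is required of $\nu_1,\dots,\nu_m$.

Set $a_j:=\delta\alpha_j$ and $\A:=\{j:a_j>0\}$. For $J\subseteq\A$, the activity that remains after projecting out $J$ is $\bar a(J):=\sum_{j\in\A\setminus J}a_j$, and the gain from monitoring is
\begin{equation}\label{eq:G}
G(J):=\min_{J\subseteq S\subseteq\A}\big\{\bar a(S)+\dim(V_0+W_S)-\dim(V_0+W_J)\big\}\in[0,\bar a(J)].
\end{equation}
We define the \emph{effective dimension} as
\begin{equation}\label{eq:D}
D:=\min_{J\in\J,\ J\subseteq\A}D(J),\qquad D(J):=k+2\bar a(J)-G(J).
\end{equation}
Let $s_0$ be the smallest value of $G(J)$ among the minimizers in \eqref{eq:D}. The choices $S=\A$ and $S=J\cup(\{0\}\cap\A)$ show that
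\[
s_0\le(d-k)\wedge(a_1+\dots+a_m).
\]

We call the activities \emph{regular} if no minimizer in \eqref{eq:D} strictly contains another one and if, for each of them, the minimizer in \eqref{eq:G} is unique. For a given $\A$, this holds whenever $(a_j)_{j\in\A}$ lies outside finitely many hyperplanes. Indeed, the linear form $\bar a(S)$ determines $S$, and for $S\supseteq J$ the linear form $2\bar a(J)-\bar a(S)$ determines $J$.

\begin{thm}\label{thm:main}
Assume \eqref{eq:maximal} and \eqref{eq:U}, and let $\alpha\in[0,\infty)^{m+1}$. Put $c_0:=0$ if the activities are regular and $c_0:=2(m+1)$ otherwise.
\begin{enumerate}
\item[(U)] For each $R>0$ there is a $\lambda_0$, independent of $s$ and $\alpha$, such that for $\lambda\ge\lambda_0$ and $s>s_0$ we have uniformly in $\mathcal D^s(\alpha,R)$
\[
\|\hat\nu-\nu_0\|_U=\mathcal O_\P\Big(\Big(\frac{(\log T)^{1+c_0}}{T}\Big)^{s/(2s+D)}\Big).
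\]
\item[(L)] For each $s>0$ and all sufficiently large $R$ there is a $c>0$ with
\[
\liminf_{n\to\infty}\ \inf_{\tilde\nu}\sup_{\mathcal D^s(\alpha,R)}\P\Big(\|\tilde\nu-\nu_0\|_U\ge c\Big(\frac{(\log T)^{1-c_0}}{T}\Big)^{s/(2s+D)}\Big)>0,
\]
where the infimum is over all estimators based on $Y_1,\dots,Y_n$.
\end{enumerate}
\end{thm}

For $s>s_0$ the minimax exponent is therefore always $s/(2s+D)$, and for regular activities the minimax rate is exactly $(\log T/T)^{s/(2s+D)}$. The condition $s>1$ of \citet{St23} suffices if $d\le k+1$ or $a_1+\dots+a_m\le1$. The restriction $s>s_0$ comes only from the linearization. We do not know whether (L) is attained for $s\le s_0$, and we do not determine the power of the logarithm for non-regular activities.

For $V_0=\R^d$ and $m=0$ we find $D=d+2\delta\alpha_0$, the value in \citet[Theorem~1]{St23}. In general, the formula is easiest to read when $a_1+\dots+a_m\le1$. Then $G(J)$ is the total activity of the pieces with $V_j\not\subseteq V_0+W_J$. A piece thus contributes to $D(J)$
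\[
0\quad\text{if }j\in J,\qquad a_j\quad\text{if }V_j\not\subseteq V_0+W_J,\qquad2a_j\quad\text{otherwise}.
\]
For larger $\delta$, the gain is capped by the number of directions available for monitoring.

Part (U) follows from an oracle inequality which does not need \eqref{eq:decay}.

\begin{prop}\label{prop:oracle}
Assume \eqref{eq:maximal} and \eqref{eq:U}. For each $R>0$ there is a $\lambda_0$ such that the following holds for all $\lambda\ge\lambda_0$ and $s>0$, with a constant $C$ independent of $n$. With probability tending to one, uniformly in $\mathcal C^s(R)$,
\[
\|\hat\nu-\nu_0\|_U\le C\min\big\{h^s+\Err_\theta:\theta=(J,h)\in\Theta,\ M_\theta\eps_n\le1/4\big\}.
\]
\end{prop}

\begin{rem}\label{rem:severe}
The first condition in \eqref{eq:maximal} is necessary for a polynomial rate. If $W\cap V_0\ne\{0\}$, then $\J$ is empty and the proof of (L) applies with any finite number in place of $D$. A Gaussian part thus rules out polynomial rates exactly when its range meets the target nontrivially.
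\end{rem}

\subsection{Unknown blocks of components}

Let $W=\{0\}$ and suppose that each piece moves a block $B_j\subseteq\{1,\dots,d\}$ of coordinates, so that $V_j=\R^{B_j}:=\{x:x_i=0\text{ for }i\notin B_j\}$. The blocks may overlap. Absent pieces have no effect on \eqref{eq:D}. We can therefore run the estimator with the list of \emph{all} nonempty blocks not containing $B_0$, and with $q(x)=\prod_{i\in B_0}x_i^2$. Theorem~\ref{thm:main} then yields the following.

\begin{cor}\label{cor:blocks}
Let $U\subseteq\R^{B_0}$ be bounded away from the hyperplanes $\{x_i=0\}$, $i\in B_0$. There is one estimator which satisfies \textup{(U)} for every block structure in which no other block contains $B_0$, for all activities and for all $s>s_0$. The bound \textup{(L)} applies even to estimators which know the block structure, $\alpha$ and $s$.
\end{cor}

Suppose that the other blocks are disjoint from $B_0$. Then $J=\A\setminus\{0\}$ is the only minimizer, the activities are regular, $s_0=0$ and
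\[
D=|B_0|+2\delta\alpha_0.
\]
For two equal independent blocks, this is $d/2+2\delta\alpha_0$. The corresponding quantity in \citet[Theorem~3]{St23} is $3d/2+2\delta(\alpha_0+\alpha_1)$. That theorem uses a different loss and no smoothness of the densities, so the two statements are not nested. For estimating the block densities, however, unknown independence carries no price.

For coordinate blocks, the max-flow min-cut theorem gives another description of \eqref{eq:G}. Let each block $j\notin J$ distribute at most $a_j$ units among its coordinates outside $B_0\cup\bigcup_{i\in J}B_i$, where each coordinate can absorb one unit in total. Then $G(J)$ is the largest amount that can be absorbed.

\subsection{A variance bound for singular Lévy measures and linearization}

Write $\P_nf:=n^{-1}\sum_{l}f(Y_l)$, $\P f:=\E[f(Y_1)]$, $K_h:=h^{-k}K(\cdot/h)$ and $\xi:=(\hat\phi_n-\phi)/\phi$. By \eqref{eq:ident} and \eqref{eq:w},
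\begin{equation}\label{eq:decomposition}
q(x)\big(\hat\nu_\theta-\nu_0\big)(x)=\big(K_h*(q\nu_0)-q\nu_0\big)(x)+\delta^{-1}\operatorname{Re}\big((\P_n-\P)f_{\theta,x}+R_\theta(x)\big),
\end{equation}
where
\begin{align*}
f_{\theta,x}(y)&:=h^{d_J-k}\int_{E_J}w_J(hu)\e^{-\ii\ip{u}{x}}\Q\big[\e^{\ii\ip{\cdot}{y}}/\phi\big](u)\dd u,\\
R_\theta(x)&:=h^{d_J-k}\int_{E_J}w_J(hu)\e^{-\ii\ip{u}{x}}\Q\big[\log(1+\xi)-\xi\big](u)\dd u.
\end{align*}
The gain $G$ comes from the factor $I_\theta$ in the next bound.

\begin{prop}\label{prop:variance}
There is a constant $C$, independent of $s$, such that uniformly in $\mathcal C^s(R)$ with $\gamma=0$, in $\theta\in\Theta$ and in $x\in U$,
\[
|f_{\theta,x}(y)|\le Ch^{-k}M_\theta(1+|y|)^p\qquad\text{and}\qquad\E\big[|f_{\theta,x}(Y_1)|^2\big]\le Ch^{d_J-2k}M_\theta^2I_\theta.
\]
\end{prop}

The decay of $\phi$ thus enters twice. It inflates the variance through $M_\theta$, as in any deconvolution problem. It also reduces the variance through $I_\theta$, because it spreads the observations away from $V_0$. The proof iterates the identity $yP_\delta=\delta(y\nu)*P_\delta$ for the law $P_\delta$ of an increment, which is used in \citet{NR12}, \citet{Tr15} and \citet{St23}.

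\section{Examples}\label{sec:examples}

We first take $d=3$ with the blocks $B_0=\{1,2\}$ and $B_1=\{2,3\}$. Here $\J=\{\emptyset\}$ and
\[
D=2+2a_0+2a_1-(a_1\wedge1).
\]
If only the first two coordinates are observed, Theorem~\ref{thm:main} applies with $d=2$ and gives $2+2a_0+2a_1$. The hypotheses in its lower bound are projections of processes in the three-dimensional class. So for $a_1>0$ every estimator which ignores the third coordinate loses a power of $T$, although the target never moves that coordinate. To see why, let $a_1<1$ and $\gamma=0$. A fraction of order $h^{a_1}$ of the increments has a third coordinate smaller than $h$, and in a fixed proportion of them the whole of $L^{(1)}_\delta$ is of order $h$. Keeping these increments costs a factor $h^{a_1}$ in the sample size, whereas deconvolving costs $h^{2a_1}$.

\medskip
Now add a fourth coordinate and the block $B_2=\{3,4\}$, which is disjoint from $B_0$. Projecting it out discards the third coordinate and leaves no gain. Keeping it gives $G(\emptyset)=\min\{a_1+a_2,1+a_2,2\}$. Hence
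\[
D=2+2a_0+2a_1-\big((a_1\wedge1)-a_2\big)_+.
\]
For $0<\alpha_2<\alpha_1$, the function $\delta\mapsto D$ has a convex kink at $1/\alpha_1$, where the third coordinate is saturated. It has a concave kink at $1/\alpha_2$, beyond which the third coordinate is no longer worth using.

\medskip
Finally, let the $d\ge2$ coordinates have independent jumps with positive activities $\alpha_0,\dots,\alpha_{d-1}$, and let them share one Brownian motion, so that $W$ is spanned by $(1,\dots,1)$. By Remark~\ref{rem:severe}, no polynomial rate can be achieved from the target coordinate alone. For the joint observations, a set $J\in\J$ must omit at least one index $j\ge1$. Omitting exactly one costs $2a_j$, and omitting several costs at least the sum of their activities. Thus $s_0=0$ and the rate is polynomial with
\[
D=1+2a_0+2\min_{j\ge1}a_j.
\]

\section{Proofs}\label{sec:proofs}

Neither $|\hat\phi_n|$ nor $\Q\log\hat\phi_n$ depends on the drift, so we assume $\gamma=0$. By \eqref{eq:class} and the exponential formula for the sum of the absolute jump sizes, $\E[\e^{|Y_1|/(2R)}]$ is then uniformly bounded. The same is true for every partial sum of the pieces. Constants in $\lesssim$ may depend on the subspaces and on $\delta,R,U,\zeta,q,K,w_J$. They depend on $s$ or $\alpha$ only in Section~\ref{sec:proofmain} and in the bias.

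We use two elementary lemmas, which are proved in Section~\ref{sec:remaining}. Inequalities between symmetric matrices are meant as quadratic forms.

\begin{lem}\label{lem:flag}
Let finitely many subspaces $H_j$ span a Euclidean space $H$. For $i_j\in\N_0$ set $C:=\sum_j4^{-i_j}\Pi_{H_j}$ and $F_l:=\sum_{j:\,i_j\le l}H_j$. With constants depending only on the subspaces,
\[
C\gtrsim4^{-l}\Pi_{F_l}\quad(l\ge0)\qquad\text{and}\qquad(\det C)^{-1/2}\asymp\prod_{l\ge0}2^{\dim H-\dim F_l}.
\]
\end{lem}

\begin{lem}\label{lem:chain}
Let $c\ge0$ be a function on a family of subsets of $\A$. The sum of $\prod_{l<N}2^{-c(S_l)}$ over all chains $S_0\subseteq\dots\subseteq S_{N-1}$ in this family is at most $(N+1)^{m+1}$. It is bounded in $N$ if no zero of $c$ strictly contains another one.
\end{lem}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

\subsubsection{Evaluating the oracle bound}

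Let $J$ be a minimizer in \eqref{eq:D} with $G(J)=s_0$, and let $\theta=(J,h)$ with $2/h=2^N$. By \eqref{eq:decay},
\[
|\phi(u)|\asymp\prod_{j\in\A\setminus J}(1+|\Pi_ju|)^{-a_j},\qquad u\in E_J.
\]
In particular $M_\theta\lesssim h^{-\bar a(J)}$. We bound $I_\theta$ by power counting over subspaces, in the spirit of \citet{We60}. For $|u|\le2^N$,
\[
(1+|\Pi_ju|)^{-a_j}\lesssim\sum_{i=0}^N2^{-ia_j}\mathbf 1_{\{|\Pi_ju|\le2^i\}}.
\]
Multiply out and encode the indices $(i_j)_{j\in\A\setminus J}$ by the chain $S_l:=J\cup\{j:i_j\le l\}$, $0\le l<N$. Then $\sum_ji_ja_j=\sum_{l<N}\bar a(S_l)$.

Let $H:=E_J\cap V_0^\perp=(V_0+W_J)^\perp$, which has dimension $d_J-k$, and let $H_j:=\Pi_HV_j$. On $H$, the seminorms $|\Pi_ju|$ and $|\Pi_{H_j}u|$ have the same kernel and are therefore equivalent. Hence the set $\{u\in H:|u|\le2^N,\ |\Pi_ju|\le2^{i_j}\ \forall j\}$ lies in an ellipsoid $\{\ip{u}{Cu}\lesssim1\}$ with $C=4^{-N}\Pi_H+\sum_j4^{-i_j}\Pi_{H_j}$. By Lemma~\ref{lem:flag}, its volume is at most of order
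\[
\prod_{l<N}2^{d_J-k-\dim(V_0+W_{S_l})+\dim(V_0+W_J)}.
\]
Apply Lemma~\ref{lem:chain} with $c(S)$ equal to the expression in braces in \eqref{eq:G} minus $G(J)$. We obtain $I_\theta\lesssim h^{-(d_J-k-G(J))}N^{c_0}$ and thus
\[
h^{d_J-2k}M_\theta^2I_\theta\lesssim h^{-D}N^{c_0}.
\]

Choose a dyadic $h\asymp((\log n)^{1+c_0}/n)^{1/(2s+D)}$. Since $2s+D>1$, we have $\theta\in\Theta$ for large $n$. The first term of $\Err_\theta$ is at most of order $h^s$. Since $k+2\bar a(J)=D+s_0$, the second term is at most of order $h^{2s-s_0}(\log n)^{p}$, which is $o(h^s)$ for $s>s_0$. This also shows $M_\theta\eps_n\to0$. Now (U) follows from Proposition~\ref{prop:oracle}.

\subsubsection{Constructing the hypotheses}

All processes in the proof of (L) take values in $V_0+W_\A$. Densities of increments and determinants refer to this space. We write $\Nor_C$ for the centered Gaussian law with covariance $C$, and also for its density.

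Let $Z$ be a Brownian motion with $Z_\delta\sim\Nor_{\Pi_W}$. Let $\bar\nu_j$ be the variance gamma Lévy density on $V_j$ with exponent $-\frac{\alpha_j}{2}\log(1+|\Pi_ju|^2/2)$, that is
\[
\bar\nu_j(x)=\frac{\alpha_j}{2}\int_0^\infty(2\pi t)^{-k_j/2}\e^{-|x|^2/(2t)-t}\,\frac{\mathrm{d}t}{t}.
\]
It is smooth off the origin, and $|x|^2/(4t)+t\ge|x|$ gives $\bar\nu_j(x)\lesssim|x|^{-k_j}\e^{-|x|}$. At time $\delta$, the sum of $Z$ and these processes has the law
\[
\rho:=\E[\Nor_{C(\Gamma)}],\qquad C(t):=\Pi_W+\sum_{j\in\A}t_j\Pi_j,
\]
where the $\Gamma_j$ are independent gamma variables with shape $a_j/2$ and rate one.

Let $\mu$ be the standard Gaussian density on $V_0$. Choose a finite nonempty set $\mathcal V$ of unit vectors in $V_0$ which meets $W_J$ for every $J\notin\J$. Fix an integer $r\ge1$ with $4r>D$ and put
\[
\eta:=\Big(\prod_{v\in\mathcal V}\partial_v^{2r}\Big)\mu,\qquad g_x:=\epsilon h^s\eta\big((\cdot-x)/h\big),\qquad x\in U,\quad h=2^{-N},\quad\epsilon\in(0,1).
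\]
Then $\int\eta=0$, and $\eta(0)\ne0$ because $\F\eta$ has constant sign. Since $|\eta(z)|\lesssim\e^{-|z|^2/4}$, we have $|g_x|\le\mu$ for small $h$. Moreover $\|g_x\|_{C^s}\lesssim1$.

Under all hypotheses, $\nu_j=\bar\nu_j$ for $j\ge1$. The null hypothesis has $\nu_0=\bar\nu_0+\mu$ and the alternatives have $\nu_0=\bar\nu_0+\mu+g_x$. Adding a Lévy measure of mass one changes $|\e^{\psi_0}|$ by a factor in $[\e^{-2},1]$. So all hypotheses belong to $\mathcal D^s(\alpha,R)$ for large $R$. Denote the laws of $Y_1$ by $P_*$ and $P_x$.

Set $\|f\|_*^2:=\int f^2/(\mu*\rho)$. We claim that
\begin{equation}\label{eq:chi}
\chi^2(P_x,P_*)\le\e^{3\delta}\|g_x*\rho\|_*^2.
\end{equation}
Indeed, $P_x$ and $P_*$ are mixtures of $(\mu+g_x)^{*l}*\rho$ and $\mu^{*l}*\rho$ with the same Poisson$(\delta)$ weights in $l$. The terms with $l=0$ agree. For $l\ge1$, telescoping and $0\le\mu+g_x\le2\mu$ give
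\[
\big|\big((\mu+g_x)^{*l}-\mu^{*l}\big)*\rho\big|\le2^l\,\mu^{*(l-1)}*|g_x*\rho|.
\]
By the Cauchy--Schwarz inequality,
\[
\big(\mu^{*(l-1)}*|g_x*\rho|\big)^2\le\big(\mu^{*l}*\rho\big)\cdot\Big(\mu^{*(l-1)}*\frac{(g_x*\rho)^2}{\mu*\rho}\Big).
\]
The $\chi^2$-divergence of the $l$-th pair is therefore at most $4^l\|g_x*\rho\|_*^2$, and joint convexity yields \eqref{eq:chi}.

\subsubsection{Controlling the divergence}

We show that, uniformly in $x\in U$,
\begin{equation}\label{eq:information}
\|g_x*\rho\|_*^2\lesssim\epsilon^2h^{2s+D}N^{c_0}.
\end{equation}
By Minkowski's inequality, $\|g_x*\rho\|_*\le\E\|g_x*\Nor_{C(\Gamma)}\|_*$. For each value of $\Gamma$, we will bound the denominator $\mu*\rho$ from below by one Gaussian density, chosen scale by scale through \eqref{eq:G}.

\medskip\noindent\emph{Step 1: a monotone minimizer.} The function $F(S):=\bar a(S)+\dim(V_0+W_S)$ is submodular, that is, $F(S\cup S')+F(S\cap S')\le F(S)+F(S')$. We use the lattice argument of \citet{To78}. Let $J\subseteq J'$, and let $S$ and $S'$ be minimizers in \eqref{eq:G} for $J$ and $J'$. Since $S\cap S'\supseteq J$, we have $F(S\cap S')\ge F(S)$, so $S\cup S'$ is a minimizer for $J'$. Consequently each $J$ has a largest minimizer $S(J)$, and $J\mapsto S(J)$ is increasing.

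\medskip\noindent\emph{Step 2: the denominator.} Fix $t\in(0,\infty)^\A$ and define
\[
i_j:=\min\{i\in\N_0:t_j\ge4^{-i}\},\qquad J_l:=\{j\in\A:i_j\le l\},\qquad S_l:=S(J_l),\qquad i_j':=\min\{l:j\in S_l\}.
\]
Both $(J_l)$ and $(S_l)$ increase to $\A$, and $i_j'\le i_j$. Put $\tau_j:=t_j\vee4^{-i_j'}$ and
\[
A:=h^2\Pi_0+C(t)\ \le\ \bar A:=\Pi_0+C(\tau).
\]
If $\tau_j\le\Gamma_j\le\frac32\tau_j$ for all $j$, then $\bar A\le\Pi_0+C(\Gamma)\le\frac32\bar A$, and so $\Nor_{\Pi_0+C(\Gamma)}\ge(2/3)^{d/2}\Nor_{\bar A}$. The probability of this event is at least of order $\prod_j\tau_j^{a_j/2}\e^{-3\tau_j/2}$. Using $4^{-i_j'}\le\tau_j\le1+t_j$ and $\sum_ja_ji_j'=\sum_l\bar a(S_l)$, we get
\begin{equation}\label{eq:denominator}
\mu*\rho\gtrsim\e^{-3|t|_1/2}\prod_{l\ge0}2^{-\bar a(S_l)}\ \Nor_{\bar A}.
\end{equation}

\medskip\noindent\emph{Step 3: the numerator.} We have
\[
g_x*\Nor_{C(t)}=\epsilon h^{s+k}\prod_{v\in\mathcal V}(h\partial_v)^{2r}\Nor_A(\cdot-x).
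\]
From $A\ge h^2\Pi_0$ we get $h|A^{-1/2}v|\le1$ for all $v\in\mathcal V$. Let $b$ be the number of $l<N$ with $J_l\notin\J$. If $b>0$, then $J_{N-b}\notin\J$, so some $v\in\mathcal V$ lies in $W_{J_{N-b}}$. Since
\begin{equation}\label{eq:Alower}
A\ge4^{-N}\Pi_0+\Pi_W+\sum_j4^{-i_j}\Pi_j,
\end{equation}
Lemma~\ref{lem:flag} gives $h|A^{-1/2}v|\lesssim2^{-b}$ for this $v$. Differentiating the Gaussian density in the coordinates $A^{-1/2}y$ therefore yields
\[
|g_x*\Nor_{C(t)}(y)|\lesssim\epsilon h^{s+k}2^{-2rb}(\det A)^{-1/2}\exp\big(-|A^{-1/2}(y-x)|^2/3\big).
\]
As $\bar A\ge A$, $\bar A\ge\Pi_0$ and $x\in V_0$, we also have $|\bar A^{-1/2}y|\le|A^{-1/2}(y-x)|+|x|$. Since $2/3>1/2$ and $U$ is bounded, integration gives
\begin{equation}\label{eq:numerator}
\int\frac{(g_x*\Nor_{C(t)})^2}{\Nor_{\bar A}}\lesssim\epsilon^2h^{2s+2k}2^{-4rb}\Big(\frac{\det\bar A}{\det A}\Big)^{1/2}.
\end{equation}
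Next, $\bar A\le4(1+|t|_1)(\Pi_0+\Pi_W+\sum_j4^{-i_j'}\Pi_j)$. The subspaces $F_l$ of Lemma~\ref{lem:flag} for this last sum are $V_0+W_{S_l}$. For the sum in \eqref{eq:Alower}, they are $W_{J_l}$ if $l<N$ and $V_0+W_{J_l}$ if $l\ge N$. With $\dim W_{J_l}\ge\dim(V_0+W_{J_l})-k$ we obtain
\begin{equation}\label{eq:determinants}
\Big(\frac{\det\bar A}{\det A}\Big)^{1/2}\lesssim(1+|t|_1)^{d/2}h^{-k}\prod_{l\ge0}2^{\dim(V_0+W_{S_l})-\dim(V_0+W_{J_l})}.
\end{equation}
By the choice of $S_l$, the bounds \eqref{eq:denominator}, \eqref{eq:numerator} and \eqref{eq:determinants} combine to
\[
\|g_x*\Nor_{C(t)}\|_*\lesssim\epsilon h^{s+k/2}(1+|t|_1)^{d/4}\e^{3|t|_1/4}\,2^{-2rb}\prod_{l\ge0}2^{G(J_l)/2}.
\]

\medskip\noindent\emph{Step 4: summing over scales.} If $i_j\ge1$, then $t_j<4^{1-i_j}$. Hence the expectation of $(1+|\Gamma|_1)^{d/4}\e^{3|\Gamma|_1/4}$ over the event that $\Gamma$ produces given indices $(i_j)$ is at most of order $\prod_j2^{-a_ji_j}=\prod_l2^{-\bar a(J_l)}$. With $\tilde D(J):=D(J)+4r\mathbf 1_{\{J\notin\J\}}$ it follows that
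\[
\|g_x*\rho\|_*\lesssim\epsilon h^s\sum_{(J_l)_{l\ge0}}\ \prod_{l<N}2^{-\tilde D(J_l)/2}\prod_{l\ge N}2^{-(2\bar a(J_l)-G(J_l))/2},
\]
where the sum runs over the increasing chains which eventually equal $\A$. The function $2\bar a-G\ge\bar a$ vanishes only at $\A$. So the sum over $(J_l)_{l\ge N}$ is bounded, by Lemma~\ref{lem:chain} and monotone convergence. Since $4r>D$, the function $(\tilde D-D)/2$ is nonnegative and its zeros are exactly the minimizers in \eqref{eq:D}. Lemma~\ref{lem:chain} thus bounds the sum over $(J_l)_{l<N}$ by a multiple of $h^{D/2}N^{c_0/2}$. This proves \eqref{eq:information}.

\subsubsection{Concluding the lower bound}

Choose $L_0$ with $|\eta(z)|\le|\eta(0)|/2$ for $|z|\ge L_0$, and pick $n_h\asymp h^{-k}$ points $x\in U$ at mutual distance at least $L_0h$. The corresponding densities $\nu_0$ and the null hypothesis are separated by $\epsilon h^s|\eta(0)|/2$ in $\|\cdot\|_U$. Take a dyadic $h\asymp((\log n)^{1-c_0}/n)^{1/(2s+D)}$. By \eqref{eq:chi} and \eqref{eq:information},
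\[
\operatorname{KL}(P_x^{\otimes n},P_*^{\otimes n})\le n\chi^2(P_x,P_*)\lesssim\epsilon^2\log n.
\]
For small $\epsilon$ this is at most $\frac1{16}\log n_h$. Under this condition, \citet[Theorem~2.5]{Ts09} states that every estimator errs by at least half the separation, under one of the hypotheses, with probability at least
\[
\frac{\sqrt{n_h}}{1+\sqrt{n_h}}\Big(\frac78-(8\log n_h)^{-1/2}\Big).
\]
This proves (L). The argument used neither \eqref{eq:maximal} nor \eqref{eq:U}, only that $U_\zeta$ is bounded away from zero. If $\J$ is empty, then $\tilde D\ge4r$ with $r$ arbitrary, which gives Remark~\ref{rem:severe}.\qed

\subsection{Proof of Proposition~\ref{prop:oracle}}

\subsubsection{Controlling the linearized stochastic error}

Consider functions $f_z$ indexed by a subset of $\{z\in\R^d:|z|\le2n\}$ such that
\[
|f_z(y)|\le b(1+|y|)^p,\qquad|f_z(y)-f_{z'}(y)|\le bn|z-z'|(1+|y|)^{p+1},\qquad\P|f_z|^2\le v.
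\]
Then, with probability $1-\mathcal O(1/n)$,
\begin{equation}\label{eq:bernstein}
\sup_z|(\P_n-\P)f_z|\lesssim\Big(\frac{v\log n}{n}\Big)^{1/2}+\frac{b(\log n)^{p+1}}{n}.
\end{equation}
To see this, restrict $f_z$ to $\{|y|\le C\log n\}$ for a large $C$. By the exponential moment of $Y_1$, this changes $\P f_z$ by $\mathcal O(b/n)$ and, with probability $1-\mathcal O(1/n)$, changes no $\P_nf_z$. For the restricted functions, apply Bernstein's inequality and a union bound on an $n^{-2}$-net with $\mathcal O(n^{3d})$ points. The discretization error is of order $b(\log n)^{p+1}/n$.

We apply \eqref{eq:bernstein} to $y^\beta\e^{\ii\ip{u}{y}}$, indexed by $u$, and for each $\theta$ to $f_{\theta,x}$, indexed by $x$. For the latter, Proposition~\ref{prop:variance} provides $b$ and $v$, and the Lipschitz bound is noted in Step~1 of its proof. Since $|\Theta|\lesssim\log n$, there is an event of probability $1-\mathcal O(n^{-1}\log n)$ on which
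\begin{equation}\label{eq:event}
\max_{|\beta|_1\le p}\ \sup_{|u|\le2n}|\partial^\beta(\hat\phi_n-\phi)(u)|\le\eps_n\qquad\text{and}\qquad\sup_{x\in U}|(\P_n-\P)f_{\theta,x}|\lesssim\Err_\theta\quad\forall\theta\in\Theta.
\end{equation}
We work on this event from now on. For $\theta\in\hat\Theta$ we have $2/3\le|\phi|/|\hat\phi_n|\le4/3$ on $\{u\in E_J:|u|\le2/h\}$, and hence
\begin{equation}\label{eq:plugin}
M_\theta\eps_n\le1/2\qquad\text{and}\qquad\Err_\theta/3\le\hat\Err_\theta\le3\Err_\theta.
\end{equation}
Conversely, $M_\theta\eps_n\le1/4$ implies $\theta\in\hat\Theta$.

\subsubsection{Controlling the bias and the remainder term}

The kernel $K$ is a Schwartz function with integral one, and all its other moments vanish. The function $q\nu_0$ is bounded in $C^s(U_\zeta)$ and in $L^1(V_0)$. A Taylor expansion within distance $\zeta$ of $x$, together with the decay of $K_h$ beyond that distance, gives $\|K_h*(q\nu_0)-q\nu_0\|_U\lesssim h^s$.

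The exponent of $Z+\sum_{j\in J}L^{(j)}$ is a function of $\Pi_{W_J}u$. On $E_J$ its derivatives therefore equal their values at zero, which are bounded cumulants. For the other pieces,
\begin{equation}\label{eq:derivatives}
\partial^\beta\psi_j=\ii^{|\beta|_1}\F[y^\beta\nu_j],\qquad\beta\ne0,
\end{equation}
is bounded by \eqref{eq:class}. Thus $|\partial^\beta(1/\phi)|\lesssim1/|\phi|$ on $E_J$ for $|\beta|_1\le p$.

Let $\theta\in\hat\Theta$. By \eqref{eq:event} and \eqref{eq:plugin}, we have $|\xi|\le1/2$ and $|\partial^\beta\xi|\lesssim M_\theta\eps_n$ on the support of $w_J(h\cdot)$. By the chain rule, every term of $\Q[\log(1+\xi)-\xi]$ is a product of at least two such factors and a negative power of $1+\xi$. Therefore
\[
\|R_\theta\|_U\lesssim h^{-k}M_\theta^2\eps_n^2\lesssim\Err_\theta.
\]

\subsubsection{Controlling the selection rule}

Insert these bounds into \eqref{eq:decomposition} and use \eqref{eq:plugin}. We find $\lambda_0$, independent of $s$, and $C_s$ such that
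\[
\|\hat\nu_\theta-\nu_0\|_U\le C_sh^s+\lambda_0\hat\Err_\theta,\qquad\theta\in\hat\Theta.
\]
For $\lambda\ge\lambda_0$ this implies $\operatorname{crit}(\theta)\le2C_sh^s+\lambda\hat\Err_\theta$. Applying \eqref{eq:crit} to whichever of $\theta$ and $\hat\theta$ has the larger bandwidth shows that
\[
\|\hat\nu_{\hat\theta}-\hat\nu_\theta\|_U\le\operatorname{crit}(\hat\theta)+\operatorname{crit}(\theta)\le2\operatorname{crit}(\theta).
\]
Hence $\|\hat\nu-\nu_0\|_U\le5C_sh^s+9\lambda\Err_\theta$ for all $\theta\in\hat\Theta$, and in particular whenever $M_\theta\eps_n\le1/4$.\qed

\subsection{Remaining proofs}\label{sec:remaining}

\subsubsection{Proof of Proposition~\ref{prop:variance}}

Fix $\theta=(J,h)$ and write $E:=E_J$. Let $P$ be the law of $\sum_{j\notin J}L^{(j)}_\delta$, so that $\F P=\phi$ on $E$. By a \emph{word} we mean a signed measure
\[
\sigma=(y^{\beta_1}\nu_{j_1})*\dots*(y^{\beta_l}\nu_{j_l}),\qquad j_i\notin J,\quad\beta_i\ne0,\qquad\text{with}\quad\deg_j\sigma:=\sum_{i:\,j_i=j}|\beta_i|_1.
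\]
The empty word is the Dirac measure at zero, and $|\sigma|$ denotes the same convolution with the factors $|y^{\beta_i}|\nu_{j_i}$. Only finitely many words will occur, and their masses are bounded by \eqref{eq:class}. A \emph{combination} is a linear combination whose length and coefficients are uniformly bounded. If $g$ is $w_J$ or one of its partial derivatives on $E$, put
\[
\kappa_{g,\sigma}(z):=\int_Eg(hu)\frac{\F\sigma(u)}{\phi(u)}\e^{\ii\ip{u}{z}}\dd u=\int\kappa_g(z+z')\,\sigma(\mathrm{d}z'),
\]
where $\kappa_g$ corresponds to the empty word. These functions depend only on $\Pi_Ez$ and are bounded by a multiple of $h^{-d_J}M_\theta$.

\medskip\noindent\emph{Step 1: reduction.} By the product rule, \eqref{eq:derivatives} and the sentences preceding it, $f_{\theta,x}(y)$ is a combination of terms $h^{d_J-k}y^\beta\kappa_{w_J,\sigma}(y-x)$ with $|\beta|_1\le p$, whose coefficients do not depend on $x$. This gives the first assertion. The gradient in $x$ obeys the same bound with an additional factor $1/h\le n$. The part of $Y_1$ coming from $Z$ and the pieces in $J$ lies in $W_J$, is independent of the rest and has bounded moments. It therefore remains to show
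\begin{equation}\label{eq:goal}
\int(1+|y|^2)^p\,|\kappa_{w_J,\sigma}(y-x)|^2\,P(\mathrm{d}y)\lesssim h^{-d_J}M_\theta^2I_\theta.
\end{equation}

\medskip\noindent\emph{Step 2: generating jumps.} Let $\mathcal B$ be the family of all $S$ with $J\subseteq S\subseteq\{0,\dots,m\}$ and $V_0\not\subseteq W_S$. By \eqref{eq:U}, for each $S\in\mathcal B$ there is a vector $z_S\in W_S^\perp\subseteq E$ with $\ip{z_S}{x}=1$ and $|z_S|\lesssim1$. For every $y$, one of $|\ip{z_S}{y}|$ and $|\ip{z_S}{y-x}|$ is at least $1/2$. Hence, with $\ell:=(m+2)d$,
\[
1\lesssim\sum_{\mathcal B'\subseteq\mathcal B}\pi_{\mathcal B'}(y)^2\,\pi_{\mathcal B\setminus\mathcal B'}(y-x)^2,\qquad\pi_{\mathcal B'}(y):=\prod_{S\in\mathcal B'}\ip{z_S}{y}^\ell.
\]
Insert this into \eqref{eq:goal} and fix $\mathcal B'$.

Multiplication by $\ip{z_S}{\cdot}$ corresponds to differentiation in the direction $z_S$ on the Fourier side. When this derivative falls on $g(h\cdot)$, it produces a factor $h$. When it falls on $\F[y^\beta\nu_j]$ or on $\e^{\pm\delta\psi_j}$, it gives zero if $j\in S$, and otherwise it raises $\deg_j$ by one. Thus $\pi_{\mathcal B\setminus\mathcal B'}\kappa_{w_J,\sigma}$ is a combination of functions $h^b\kappa_{g,\sigma'}$ with $b\in\N_0$, and $(1+|y|^2)^p\pi_{\mathcal B'}^2P$ is a combination of measures $\sigma''*P$. Here $\sigma',\sigma''$ are words, and every pair of such terms satisfies
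\begin{equation}\label{eq:degree}
b+\sum_{j\notin S}n_j\ge\ell\quad\text{for all }S\in\mathcal B,\qquad\text{where }n_j:=\deg_j\sigma'+\deg_j\sigma''.
\end{equation}
By the Cauchy--Schwarz inequality, $|\kappa_{g,\sigma'}(z)|^2\lesssim\int|\kappa_g(z+z')|^2\,|\sigma'|(\mathrm{d}z')$. So it suffices to bound
\begin{equation}\label{eq:term}
h^{2b}\int\Phi(z-x)\,\omega(\mathrm{d}z),\qquad\text{where}\quad\omega:=|\sigma'|*|\sigma''|,\quad\Phi(z):=\int|\kappa_g(y+z)|^2P(\mathrm{d}y).
\end{equation}
If $b\ge d$, then \eqref{eq:term} is at most of order $h^{2d-2d_J}M_\theta^2\le M_\theta^2$. This is enough, because $|\phi|\ge1/2$ on a fixed neighborhood of zero and so $I_\theta\gtrsim1$.

\medskip\noindent\emph{Step 3: smoothing along the target.} Let $b<d$ and put $S^*:=\{j:n_j>d\}$. By \eqref{eq:degree}, every $S\in\mathcal B$ misses an element of $S^*$. Hence $J\cup S^*\notin\mathcal B$, which means
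\begin{equation}\label{eq:span}
\Pi_EV_0\subseteq\Pi_E\sum_{j\in S^*}V_j.
\end{equation}
Fix $j\in S^*$ and consider the factors $|y^{\beta_i}|\nu_j$ of $\omega$ which belong to $j$. Define $r_i\in(1,\infty]$ by $1-1/r_i=|\beta_i|_1/n_j$. Since $n_j>k_j$, we have $1-1/r_i<|\beta_i|_1/k_j$. So \eqref{eq:class} bounds $\e^{|y|/(2R)}|y^{\beta_i}|\nu_j(y)$ in $L^{r_i}(V_j)$. As $\sum_i(1-1/r_i)=1$, Young's inequality shows that the convolution of these factors has a density on $V_j$ bounded by a multiple of $\e^{-|y|/(2R)}$.

Let $X$ be the orthogonal direct sum of the spaces $V_j$, $j\in S^*$, and let $\Lambda\colon X\to E$ be summation followed by $\Pi_E$. By \eqref{eq:span}, some subspace $X_0\subseteq X$ is mapped bijectively onto $\Pi_EV_0$. The other factors of $\omega$ have bounded mass. Integrating first over $X_0$ and then over its orthogonal complement, we get
\[
\int\Phi(z-x)\,\omega(\mathrm{d}z)\lesssim\sup_z\int_X\Phi(z+\Lambda y)\e^{-|y|/(2R)}\dd y\lesssim\sup_z\int_{\Pi_EV_0}\Phi(z+v)\dd v.
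\]

\medskip\noindent\emph{Step 4: concentration across the target.} We can write $|\kappa_g(z)|^2=\int_E\Psi(u)\e^{\ii\ip{u}{z}}\dd u$, where $\Psi$ is the autocorrelation of $g(h\cdot)/\phi$ on $E$. It is smooth and supported in $\{|u|\le2/h\}$, and
\[
|\Psi|\le\|g(h\cdot)/\phi\|_{L^2(E)}^2\lesssim h^{-d_J}M_\theta^2.
\]
Then $\Phi(z)=\int_E\Psi(u)\phi(u)\e^{\ii\ip{u}{z}}\dd u$. The space $\Pi_EV_0$ has dimension $k$ and its orthogonal complement in $E$ is $E\cap V_0^\perp$. Fourier inversion along $\Pi_EV_0$ gives
\[
\int_{\Pi_EV_0}\Phi(z+v)\dd v=(2\pi)^k\int_{E\cap V_0^\perp}\Psi(u)\phi(u)\e^{\ii\ip{u}{z}}\dd u\lesssim h^{-d_J}M_\theta^2I_\theta.
\]
This proves \eqref{eq:goal}.\qed

\subsubsection{Proof of Lemma~\ref{lem:flag}}

A sum of some of the $\Pi_{H_j}$ is comparable to the projection onto the sum of these subspaces, since both are positive semidefinite and have the same kernel. Therefore
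\[
\tfrac43C=\sum_{l\ge0}4^{-l}\sum_{j:\,i_j\le l}\Pi_{H_j}\asymp\sum_{l\ge0}4^{-l}\Pi_{F_l}.
\]
This gives the first claim. The right-hand side has the eigenvalue $\frac434^{-l}$ on $F_l\cap F_{l-1}^\perp$, where $F_{-1}:=\{0\}$. The second claim follows from $\sum_ll(\dim F_l-\dim F_{l-1})=\sum_l(\dim H-\dim F_l)$.\qed

\subsubsection{Proof of Lemma~\ref{lem:chain}}

A chain is determined by the times in $\{0,\dots,N\}$ at which the elements of $\A$ enter it, with $N$ standing for never. This gives the first bound. A chain is also determined by the multiplicities with which the sets occur in it. Under the additional assumption, at most one zero of $c$ occurs, and its multiplicity is determined by the others. The sum is then at most $2^{m+2}\prod_{S:\,c(S)>0}(1-2^{-c(S)})^{-1}$.\qed

\end{document}
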